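# Limits of Acceleration for the Sinkhorn–Frank–Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For entropic optimal transport with a convex functional cost, the Sinkhorn–Frank–Wolfe (SFW) flow converges like $e^{-t}$, whatever the Lipschitz constant $L$ of the derivative of the cost. We ask how many Sinkhorn problems must be solved in discrete time. We consider *mixture methods*: they keep the entropic parameter fixed, and their iterates are linear combinations of the initial plan and earlier best responses, with total absolute weight polynomial in $L$. For each $n\lesssim L^{2/3}/\log^{7/3}L$ we construct one finite problem on which every mixture method has error $\gtrsim L/(n\log L)$ after $n$ solves. In this range the bound is sharp up to the logarithm. Hence no choice of line search, momentum or corrective steps in this class attains the $O(\sqrt L\log L)$ complexity that is available by averaging linearized costs. For SFW with any predetermined step sizes in $[0,1]$, the same error bound holds in the worst case for all $n\lesssim L/\log^5L$, so its complexity is $L$ up to logarithms.

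## 1 Introduction

Entropic optimal transport selects a coupling of two probability measures by minimizing a relative entropy, and it is computed by Sinkhorn's algorithm. To model congestion, Kazeykina, Ren, Wang and Zhang [1] add a convex functional $F$ of the coupling and study

$$V_\star=\inf_{\pi\in\Pi(\mu,\nu)}V(\pi),\qquad V(\pi)=F(\pi)+H(\pi\,\|\,R).$$

Their basic operation is the entropic best response

$$T(P)=\operatorname*{argmin}_{\pi\in\Pi(\mu,\nu)}\Big\{\big\langle \tfrac{\delta F}{\delta\pi}(P),\pi\big\rangle+H(\pi\,\|\,R)\Big\},$$

which costs one Sinkhorn solve. They show that the energy gap along the flow $\dot P_t=T(P_t)-P_t$ decays at least like $e^{-t}$, and they implement the SFW algorithm

$$P_{t+1}=(1-\alpha_t)P_t+\alpha_tT(P_t) \tag{1}$$

with a constant step. The rate of the flow does not involve the Lipschitz constant $L$ of $\delta F/\delta\pi$. This constant is large in applications, since a weight $\varepsilon$ on the entropy turns $L$ into $L/\varepsilon$.

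Scheme (1) is a generalized conditional gradient method [2]. Without marginal constraints it is entropic fictitious play [3]. Sublinear and linear rates for such schemes are known [2, 4, 5], and here they give an error $O(L/n)$ after $n$ solves. Nesterov's method [6] reaches a fixed accuracy in $O(\sqrt L\log L)$ solves, but it gives Sinkhorn's algorithm an *average* of past derivatives rather than the derivative at one plan. See [7, 8] for averaged and accelerated conditional gradient methods. It is natural to ask whether the same speed can be reached with the map $T$ alone, through better step sizes, momentum, or reoptimization over past responses.

The lower bounds we know do not answer this question. A bound valid for all first-order methods, as in [9, 10], cannot exceed the complexity of Nesterov's method. The Frank–Wolfe lower bounds [11, 12, 13] concern oracles that return extreme points, and [14] concerns sparse projections, whereas $T$ is smooth and returns plans of full support. Acceleration is impossible under relative smoothness [15], even relative to the entropy [16], but that is a larger class of objectives. For step sizes alone, Euclidean gradient descent suggests a partial gain. The silver schedule lowers the exponent of the condition number to about $0.786$ [17], which is optimal among predetermined schedules [18, 19].

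Our main result is a negative answer. Methods that only mix best responses need at least $L^{2/3}$ solves, up to logarithms, even if they know $F$ completely and choose their coefficients optimally. Up to that horizon, the elementary rate $L/n$ is the best they can guarantee, up to one logarithm. Our second result is that predetermined step sizes in (1) give no polynomial gain at all.

Section 2 states the results. Section 3 treats the quadratic congestion cost of [1], for which a mixture method does achieve the square-root complexity. Section 4 contains the proofs of the results of Section 2.

### 1.1 Notation

**Measures:** $\Pi(\mu,\nu)$ is the set of couplings, $H$ is the relative entropy, and $W_1$ is the Wasserstein distance. We write $\langle\varphi,\pi\rangle=\int\varphi\,d\pi$, and $\|P-Q\|\in[0,2]$ for the total variation norm.

**Vectors:** For a finite set $\mathcal Z$ we identify $\mathcal P(\mathcal Z)$ with the simplex, with vertices $e_z$. The coordinatewise positive part of $v$ is $v^+$.

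**Constants:** $c_0,C,C_1$ are positive universal constants.

## 2 Main Results

We use the hypotheses of [1], with the diameter normalized.

**Assumption 2.1.** Let $L\ge2$. A problem $(\mathcal X,\mathcal Y,\mu,\nu,R,F,P_0)$ belongs to the class $\mathcal C(L)$ if the following hold.

1. $\mathcal X,\mathcal Y$ are Polish spaces of diameter at most $1$, their product carries the sum metric, and $R\ll\mu\otimes\nu$ is a probability measure.
2. $F$ is convex and nonnegative. It has a continuous linear derivative of oscillation at most $L$, and
$$\big\|\tfrac{\delta F}{\delta\pi}(P)-\tfrac{\delta F}{\delta\pi}(Q)\big\|_{L^\infty(\mu\otimes\nu)}\le L\,W_1(P,Q),\qquad P,Q\in\Pi(\mu,\nu).$$
3. $P_0\in\Pi(\mu,\nu)$ has a density with respect to $R$ that is bounded above and away from zero.

We call a problem *uniform* if $\mathcal X=\mathcal Y$ is a finite set with the discrete metric, $\mu=\nu$ is uniform, and $R=P_0=\mu\otimes\nu$. All our examples are uniform. Their size depends on $L$ and $n$, and in Theorem 2.4 it is exponentially large.

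We first record the upper bounds that serve as benchmarks. They follow from known arguments [2, 6, 11], which we reproduce in Section 4.

**Proposition 2.2 (Upper bounds).** *Consider a problem in $\mathcal C(L)$ and let $n\ge1$.*

*(i) Scheme (1) with $\alpha_t=2/(t+2)$ satisfies $V(P_n)-V_\star\le 8L/(n+2)$.*

*(ii) Let $\theta=1/(1+\sqrt L)$, $\varphi_0=\frac{\delta F}{\delta\pi}(P_0)$ and $X_0=Z_0=T(P_0)$. Define*

$$\begin{aligned}U_t&=(1-\theta)X_t+\theta Z_t, &\varphi_{t+1}&=(1-\theta)\varphi_t+\theta\tfrac{\delta F}{\delta\pi}(U_t),\\ Z_{t+1}&=\operatorname*{argmin}_{\pi\in\Pi(\mu,\nu)}\{\langle\varphi_{t+1},\pi\rangle+H(\pi\|R)\},\quad &X_{t+1}&=(1-\theta)X_t+\theta Z_{t+1}.\end{aligned}\tag{2}$$

*Then $X_{n-1}$ is obtained with $n$ Sinkhorn solves, and $V(X_{n-1})-V_\star\le2L(1-\theta)^{n-1}$.*

We now describe what can be computed from $T$ by mixing.

**Definition 2.3.** Let $\Lambda\ge1$. A sequence of couplings $P_0,\dots,P_n$, starting at the given $P_0$, is a *$\Lambda$-mixture sequence* if for every $t\le n$

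$$P_t=a_{t,0}P_0+\sum_{i=1}^{t}a_{t,i}\,T(P_{i-1}),\qquad \sum_{i=0}^t|a_{t,i}|\le\Lambda .$$

The real coefficients may be random and may depend on the whole problem in any way. The case $\Lambda=1$ contains (1) with every step-size rule in $[0,1]$, including exact line search. It also contains away-step and fully corrective variants. Larger $\Lambda$ allows extrapolation. Only evaluations of $T$ are counted. Changing the entropic parameter or averaging costs, as in (2), is outside the definition.

**Theorem 2.4 (Lower bound for mixture methods).** *There is a universal $c_0>0$ with the following property. Let $L\ge2$, $\Lambda\ge1$ and*

$$1\le n\le c_0\,\frac{L^{2/3}}{\log^{7/3}(L\Lambda)}.$$

*Then there is a uniform problem in $\mathcal C(L)$ on which every $\Lambda$-mixture sequence satisfies*

$$V(P_n)-V_\star\ge\frac{c_0\,L}{n\log(L\Lambda)}.$$

By Proposition 2.2(i), this is sharp up to the logarithm throughout the stated range. For $\Lambda\le L$, the error at the end of the range is still at least $L^{1/3}$. On the same problem, scheme (2) reaches error $1$ in $O(\sqrt L\log L)$ solves.

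When the step sizes in (1) are fixed in advance, the range extends almost to $L$.

**Theorem 2.5 (Lower bound for predetermined steps).** *There is a universal $c_0>0$ with the following property. Let $L\ge2$, $1\le n\le c_0L/\log^5L$ and $\alpha_0,\dots,\alpha_{n-1}\in[0,1]$. Then there is a uniform problem in $\mathcal C(L)$ on which the iterates of (1) satisfy*

$$V(P)-V_\star\ge\frac{c_0\,L}{n\log L}\qquad\text{for all }P\in\operatorname{conv}\{P_0,T(P_0),\dots,T(P_{n-1})\}.$$

The schedule may depend on $L$ and $n$. The conclusion covers the last iterate, the best iterate and every average of iterates.

For large $L$, the worst-case number of solves needed to guarantee $V-V_\star\le1$ is therefore bounded as follows, up to constants.

| Method | Lower bound | Upper bound |
|---|---|---|
| SFW with the best predetermined steps | $L/\log^5L$ | $L$ |
| Best mixture method, $\Lambda\le L$ | $L^{2/3}/\log^{7/3}L$ | $L$ |
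| Cost averaging (2) | – | $\sqrt L\log L$ |

We do not determine the exact exponent in the second row.

## 3 Application to Quadratic Congestion

The drone experiments of [1] use finite grids and a quadratic penalty. After dividing the objective by the entropic weight $\varepsilon$, the cost has the form

$$F(\pi)=\frac\gamma\varepsilon\sum_j\pi(E_j)^2,$$

where $E_j$ is the set of flights that meet the $j$-th space–time cell. Suppose that each flight meets at most $K$ cells, and give the grids the discrete metric. Then

$$\tfrac{\delta F}{\delta\pi}(P)=\frac{2\gamma}{\varepsilon}\sum_jP(E_j)\mathbf 1_{E_j},\qquad |P(E_j)-Q(E_j)|\le W_1(P,Q).$$

So Assumption 2.1(2) holds with $L=\max\{2,2\gamma K/\varepsilon\}$. This derivative is affine in $P$, so averaging costs is the same as averaging plans.

**Proposition 3.1.** *Suppose that a problem in $\mathcal C(L)$ has an affine derivative $P\mapsto\frac{\delta F}{\delta\pi}(P)$. Then for every $n\ge1$ there is a $1$-mixture sequence, with coefficients depending only on $L$ and $n$, such that*

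$$V(P_n)-V_\star\le2L\Big(1-\frac1{1+\sqrt L}\Big)^{n-1}.$$

*Proof.* In (2), put $\bar U_0=P_0$ and $\bar U_{t+1}=(1-\theta)\bar U_t+\theta U_t$. Then $\varphi_t=\frac{\delta F}{\delta\pi}(\bar U_t)$, so $Z_t=T(\bar U_t)$. Thus $\bar U_0,\dots,\bar U_{n-1},X_{n-1}$ is a $1$-mixture sequence, and Proposition 2.2(ii) applies. ∎

Momentum therefore accelerates SFW for quadratic congestion. Theorem 2.4 shows that no mixture method extends this guarantee to all the convex costs admitted in [1].

## 4 Proof of the Main Results

### 4.1 Proof of Lemmas and Propositions

*Proof of Proposition 2.2.* Write $H(\pi)=H(\pi\|R)$ and $F_P(\pi)=F(P)+\langle\frac{\delta F}{\delta\pi}(P),\pi-P\rangle$. The product space has diameter at most $2$, so $W_1(P,Q)\le\|P-Q\|$. Hence, for couplings $P,Q\ll R$,

$$F_P(Q)\le F(Q)\le F_P(Q)+\tfrac L2\|P-Q\|^2. \tag{3}$$

Let $\varphi$ be bounded, and let $Z$ minimize $\langle\varphi,\cdot\rangle+H$ on $\Pi(\mu,\nu)$. Csiszár's projection inequality [20] and Pinsker's inequality give, for every coupling $\pi$,

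$$\langle\varphi,\pi\rangle+H(\pi)\ge\langle\varphi,Z\rangle+H(Z)+\tfrac12\|\pi-Z\|^2. \tag{4}$$

(i) We have $(F_{P_t}+H)(T(P_t))\le V_\star$. By (3) and the convexity of $H$,

$$V(P_{t+1})-V_\star\le(1-\alpha_t)(V(P_t)-V_\star)+2L\alpha_t^2.$$

The claim follows by induction, since $\alpha_0=1$ and $(t+1)(t+3)\le(t+2)^2$.

(ii) Let $\psi_0=F_{P_0}$ and $\psi_{t+1}=(1-\theta)\psi_t+\theta F_{U_t}$. Then $\psi_t\le F$, and $Z_t$ minimizes $\psi_t+H$. So $D_t=(\psi_t+H)(Z_t)\le V_\star$. Since $X_{t+1}-U_t=\theta(Z_{t+1}-Z_t)$, inequalities (3) and (4) give

$$\begin{aligned}V(X_{t+1})&\le(1-\theta)V(X_t)+\theta(F_{U_t}+H)(Z_{t+1})+\tfrac{L\theta^2}2\|Z_{t+1}-Z_t\|^2,\\ D_{t+1}&\ge(1-\theta)D_t+\theta(F_{U_t}+H)(Z_{t+1})+\tfrac{1-\theta}2\|Z_{t+1}-Z_t\|^2.\end{aligned}$$

As $L\theta^2=(1-\theta)^2\le1-\theta$, the difference $V(X_t)-D_t$ contracts by the factor $1-\theta$. By (3), it is at most $2L$ at $t=0$. ∎

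The next lemma lets us build the examples on a simplex. In particular, they also apply to entropic fictitious play without marginal constraints.

**Lemma 4.1 (Embedding into transport).** *Let $\mathcal Z$ be finite, and let $r\in\mathcal P(\mathcal Z)$ have positive rational entries. Let $f\in C^1(\mathbb R^{\mathcal Z})$ be convex and nonnegative on $\mathcal P(\mathcal Z)$. Suppose that on $\mathcal P(\mathcal Z)$*

$$\operatorname{osc}\nabla f(q)\le L,\qquad \|\nabla f(q)-\nabla f(q')\|_\infty\le\tfrac L2\|q-q'\|_1 .$$

*Define $\tau(q)\in\mathcal P(\mathcal Z)$ by $\tau(q)(z)\propto r(z)e^{-\partial_zf(q)}$. Then there are a uniform problem in $\mathcal C(L)$ and a linear map $P\mapsto q_P$, sending couplings to $\mathcal P(\mathcal Z)$, such that*

$$q_{P_0}=r,\qquad q_{T(P)}=\tau(q_P),\qquad V(P)\ge f(q_P),\qquad V_\star=\min_q\{f(q)+H(q\|r)\}.$$

*Proof.* Let $D$ be a common denominator of $r$, and let $\mathcal X=\mathcal Y=\mathbb Z/D\mathbb Z$. Choose $\chi:\mathbb Z/D\mathbb Z\to\mathcal Z$ with $|\chi^{-1}(z)|=Dr(z)$. Let $q_P$ be the image of $P$ under $(x,y)\mapsto\chi(y-x)$, and set $F(P)=f(q_P)$. Then

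$$\tfrac{\delta F}{\delta\pi}(P)(x,y)=\partial_{\chi(y-x)}f(q_P),\qquad\|q_P-q_Q\|_1\le\|P-Q\|\le2W_1(P,Q).$$

So the uniform problem with this cost lies in $\mathcal C(L)$, and $q_{P_0}=r$.

For $q\in\mathcal P(\mathcal Z)$, let $\pi_q$ have density $(q/r)(\chi(y-x))$ with respect to $R$. It is a coupling, its image is $q$, and $H(\pi_q\|R)=H(q\|r)$. On the other hand, $H(\pi\|R)\ge H(q_\pi\|r)$ for every $\pi$. This gives the formula for $V_\star$. It also gives $T(P)=\pi_{\tau(q_P)}$, because $\tau(q_P)$ minimizes $\langle\nabla f(q_P),\cdot\rangle+H(\cdot\|r)$. ∎

### 4.2 Proof of Theorem 2.4

The example has $k$ blocks, each a copy of the cube $\{-1,1\}^k$, with geometrically decreasing reference weights. A good plan must spread its mass over many blocks.

Inside a block, one best response activates at most one new coordinate. This part adapts the shifted-maximum functions of [9, 10]. The new ingredient is the way the blocks are linked. Loading an unfinished block raises its cost, but it also tilts the cube, and the tilt compensates for that cost in the Gibbs weight of the block. The next block therefore receives almost no mass until all $k$ coordinates of the current one have been activated.

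**Parameters.** Put $\ell=\log(L\Lambda)$. Let $k\ge3$ be the least integer such that

$$kN>n,\qquad\text{where } N=\lfloor k/(144\log k)\rfloor .$$

Since $N\ge1$, we have $k\ge720$. By minimality,

$$k^2/\log k\le C_1n. \tag{5}$$

If $c_0$ is small, the hypothesis on $n$ implies $k\le C_1n\le L$. Then $k^2\le C_1n\ell$, and so $k^3\le(C_1c_0)^{3/2}L/\ell^2$. Set

$$\lambda=36k^2,\qquad\eta=\frac1{3\lambda k},\qquad p=10k\ell,\qquad A=\frac{L}{20\lambda p}=\frac L{7200\,k^3\ell},\qquad B=\lceil e^{2A}\rceil .$$

For small $c_0$ we have $A\ge2\ell\ge1$. Moreover $A\lambda\le L$ and $\eta\ge2/L$. Consequently

$$k^{1/p}\le2,\qquad 2e^{-A}\le\frac\eta\Lambda,\qquad A\lambda\Big(1-\frac1{2k}\Big)^{p-2}\le Le^{-4\ell}\le\frac\eta\Lambda . \tag{6}$$

**The cost.** Define a convex increasing function $s$ by

$$s(0)=0,\qquad s'(m)=\tfrac19\min\{k^{-1/2}e^{km},1\}.$$

Put $m_*=(\log k)/(2k)$. The derivative $s'$ is $(k/9)$-Lipschitz and is constant on $[m_*,\infty)$. For $m\ge0$,

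$$\frac{m-m_*}9\le s(m)\le\frac m9,\qquad s'(m)\le\frac1{9\sqrt k}+k\,s(m),\qquad s(1/k)\le\frac2{9k^{3/2}}. \tag{7}$$

Let $\mathcal Z=\{1,\dots,k\}\times\{-1,1\}^k$ and $r(i,\omega)\propto B^{-i}$. For $1\le i,j\le k$, put $b_j=1-j/(2k)$ and

$$m_i(q)=\sum_\omega q(i,\omega),\qquad u_{ij}(q)=\sum_\omega\omega_j\,q(i,\omega),\qquad v_{ij}=b_j\,s(m_i)-u_{ij}-2j\eta .$$

With $v_i=(v_{ij})_{j\le k}$, define

$$f(q)=A\lambda\sum_{i=1}^k\Big(\tfrac12\|v_i^+\|_p^2+\tfrac14s(m_i)^2\Big).$$

Each $v_{ij}$ is convex in $q$, and $v\mapsto\|v^+\|_p^2$ is convex and nondecreasing in each coordinate. So $f$ is convex and nonnegative on the simplex.

Set

$$y_{ij}=\lambda\|v_i^+\|_p^{2-p}(v_{ij}^+)^{p-1},\qquad S_i=\sum_jb_jy_{ij}+\tfrac\lambda2s(m_i),$$

with $y_i=0$ if $v_i^+=0$. Then

$$\partial_{(i,\omega)}f=A\Big(s'(m_i)S_i-\sum_jy_{ij}\omega_j\Big). \tag{8}$$

Summing over the cube, we obtain

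$$m_i(\tau(q))\propto B^{-i}e^{\Psi_i},\qquad u_{ij}(\tau(q))=m_i(\tau(q))\tanh(Ay_{ij}), \tag{9}$$

where $\Psi_i=\sum_j\log\cosh(Ay_{ij})-As'(m_i)S_i$, and $y_{ij},\Psi_i$ are evaluated at $q$.

**Lemma 4.2 (Regularity).** *The function $f$ satisfies the hypotheses of Lemma 4.1.*

*Proof.* Fix a block and omit its index. Let $q,\tilde q\in\mathcal P(\mathcal Z)$ and $\delta=\|q-\tilde q\|_1$, and mark quantities evaluated at $\tilde q$ with a tilde. Then $|m-\tilde m|\le\delta$ and $\|v-\tilde v\|_\infty\le2\delta$.

For $p\ge2$, the gradient of $\frac12\|\cdot\|_p^2$ is $(p-1)$-Lipschitz from $\ell_p$ to its dual $\ell_{p'}$. The vector $y/\lambda$ is this gradient at $v^+$. Hence

$$\|y-\tilde y\|_1\le k^{2/p}\lambda p\|v-\tilde v\|_\infty\le8\lambda p\delta,\qquad|S-\tilde S|\le9\lambda p\delta .$$

Since $|u_j|\le m$, we also have $\|y\|_1\le k^{2/p}\lambda\|v^+\|_\infty\le5\lambda m$ and $S\le6\lambda m$. By (8), $\operatorname{osc}\nabla f\le12A\lambda\le L$.

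By symmetry, assume $m\le\tilde m$. The difference $s'(\tilde m)-s'(m)$ vanishes unless $m\le m_*$. Therefore

$$|s'(m)S-s'(\tilde m)\tilde S|\le\tfrac19|S-\tilde S|+\tfrac{k\delta}9\cdot6\lambda m_*\le2\lambda p\delta .$$

By (8), $\nabla f$ is Lipschitz with constant $10A\lambda p=L/2$. ∎

The following estimate is the compensation described above. It holds for any mass in the block and any values of the other coordinates.

**Lemma 4.3 (An unfinished block keeps its weight).** *Let $q\in\mathcal P(\mathcal Z)$.*

*(i) If $|u_{ij}(q)|\le\eta$ for at least one $j$, then $\Psi_i\ge-A$.*

*(ii) If $m_i(q)\le\eta$, then $\Psi_i\le0$.*

*Proof.* Omit the index $i$, and write $s=s(m)$, $s'=s'(m)$ and $Y=\|y\|_1$.

(i) We have

$$Y\ge\|y\|_{p'}=\lambda\|v^+\|_p\ge\lambda v_j\ge\lambda(s/2-3k\eta)=\lambda s/2-1.$$

Hence $S\le2Y+1$. Now $\log\cosh$ is convex, vanishes at $0$, and satisfies $\log\cosh x\ge\frac13\min\{x^2,x\}$ for $x\ge0$. Since $A\ge1$,

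$$\frac\Psi A\ge k\log\cosh\frac Yk-s'S\ge\frac13\min\Big\{\frac{Y^2}k,Y\Big\}-(2Y+1)s'.$$

If $Y\ge k$, the right side is nonnegative, because $s'\le1/9$. If $Y<k$, then (7) and $s\le2(Y+1)/\lambda$ give

$$s'\le\frac1{9\sqrt k}+\frac{Y+1}{18k},\qquad\text{so}\qquad(2Y+1)s'\le\frac{2Y}{9\sqrt k}+\frac{Y^2}{9k}+\frac29 .$$

Therefore

$$\frac\Psi A\ge\frac29\Big(\frac{Y^2}k-\frac Y{\sqrt k}-1\Big)\ge-\frac5{18}.$$

(ii) Here $v_j\le\eta/9+\eta-2\eta<0$ for all $j$. So $y=0$ and $\Psi\le0$. ∎

To measure progress, write an integer $0\le t<k^2$ as $t=(i-1)k+j$ with $0\le j<k$. Define the seminorm

$$|q|_t=\max\Big\{\Big|\sum_{i'>i}m_{i'}(q)\Big|,\ \max_{j'>j}|u_{ij'}(q)|\Big\}.$$

For a probability vector $q$ we have $|u_{ij}|\le m_i$, so $|q|_t$ is nonincreasing in $t$.

**Lemma 4.4 (One coordinate per solve).** *Let $q\in\mathcal P(\mathcal Z)$ and $t+1<k^2$. If $|q|_t\le\eta$, then $|\tau(q)|_{t+1}\le\eta/\Lambda$.*

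*Proof.* Write $t=(i-1)k+j$ as above. Lemma 4.3 gives $\Psi_i\ge-A$, and $\Psi_{i'}\le0$ for $i'>i$. By (9) and (6),

$$\sum_{i'>i}m_{i'}(\tau(q))\le\frac{e^A}{B-1}\le2e^{-A}\le\frac\eta\Lambda .$$

If $j=k-1$, this proves the claim.

Otherwise, put $h=j+1$ and let $j'>h$. Since $|u_{ih}|$ and $|u_{ij'}|$ are at most $\eta$,

$$v_{ij'}\le b_{j'}s(m_i)-(2h+1)\eta\le\frac{b_{j'}}{b_h}\big(b_hs(m_i)-(2h+1)\eta\big)\le\frac{b_{j'}}{b_h}\,v_{ih}.$$

As $b_{j'}/b_h\le1-\frac1{2k}$, we get $v_{ij'}^+\le(1-\frac1{2k})\|v_i^+\|_p$. Also $v_{ij'}^+\le s(m_i)\le1$. By (9) and (6),

$$|u_{ij'}(\tau(q))|\le Ay_{ij'}\le A\lambda\Big(1-\frac1{2k}\Big)^{p-2}\le\frac\eta\Lambda .$$ ∎

*Proof of Theorem 2.4.* Take the problem given by Lemma 4.1. Let $(P_t)$ be a $\Lambda$-mixture sequence and put $q_t=q_{P_t}$.

We claim that $|q_t|_t\le\eta$ for all $t\le n$. First, $|r|_0\le1/(B-1)\le\eta/\Lambda$. Suppose that the claim holds before time $t$. By Lemma 4.4 and monotonicity, each of $r,\tau(q_0),\dots,\tau(q_{t-1})$ has $|\cdot|_t$ at most $\eta/\Lambda$. The triangle inequality and Definition 2.3 give $|q_t|_t\le\eta$.

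Since $n<kN$, the first $N$ blocks carry at least half of the mass of $q_n$. We have $1/(2N)\ge2m_*$, so (7) gives $s(1/(2N))\ge1/(36N)$. By Jensen's inequality,

$$V(P_n)\ge f(q_n)\ge\frac{A\lambda N}4\,s\Big(\frac1{2N}\Big)^2\ge\frac{Ak^2}{144N}\ge Ak\log k .$$

Now let $q^\circ$ be uniform on $\mathcal Z$. Then $m_i=1/k$ and $u_{ij}=0$. By (6) and (7),

$$f(q^\circ)\le\tfrac94A\lambda k\,s(1/k)^2\le4A,\qquad H(q^\circ\|r)\le k\log B\le3Ak .$$

Thus $V_\star\le A(3k+4)$. Using $k\ge720$ and (5), we conclude that

$$V(P_n)-V_\star\ge\frac12Ak\log k=\frac{L\log k}{14400\,k^2\ell}\ge\frac L{14400\,C_1\,n\,\ell}.$$ ∎

### 4.3 Proof of Theorem 2.5

The cost is now a smoothed maximum of linear functions. The best response stays concentrated on one label for a while, and it switches to a new label during a long step. No iterate lands in the narrow region where two linear pieces compete. The difficulty is that a schedule may follow a long step by many short ones. We deal with this by selecting the switching steps at all scales. The notation of Section 4.2 is no longer in force.

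Set

$$a=\frac1{100n},\qquad\rho=\frac a{80},\qquad J=\lceil\log_2n\rceil+2,\qquad W=8(J+1)^3 .$$

Let $\bar\alpha_t=\min\{\alpha_t,1-\rho/n\}$, $w_0=1$ and $w_{t+1}=w_t/(1-\bar\alpha_t)$. The *log-length* of a subset of $[1,\infty)$ is its measure under $dw/w$.

Consider a partition of $\{0,\dots,n\}$ into consecutive nonempty groups $I_1,\dots,I_M$. Let $x_b$ and $y_b$ be the values of $w_t$ at the first and last index of $I_b$. We call $[x_b,y_b]$ a *run*. For $b<M$ we call $[y_b,x_{b+1}]$ a *jump*, and put $\Delta_b=x_{b+1}-y_b$.

**Lemma 4.5 (Choice of the switching steps).** *There are such a partition and integers $d_b\in\{0,\dots,J\}$ with the following properties.*

*(i) The runs have total log-length at most $0.03$. In particular, $y_b\le1.04\,x_b$.*

*(ii) $\Delta_b\ge a\,x_{b+1}/2$ for $b<M$.*

*(iii) For $1\le h<b\le M$,*

$$\sum_{h<l\le b,\ d_l\le d_h}(y_l-x_l)\le3J(J+1)\sum_{h\le l<b}\Delta_l .$$

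*Proof.* Start with the partition whose jumps are the steps $[w_t,w_{t+1}]$ of log-length at least $a$. Its runs have total log-length at most $na=0.01$. We will only merge groups, so (ii) follows from $1-e^{-a}\ge a/2$.

For $j=1,\dots,J$ in turn, call a run *$j$-long* if its log-length is at least $2^{j-1}a$. Whenever the jumps between two successive $j$-long runs have total log-length less than $2^{j-1}a/J$, merge these two runs and everything between them.

Charge each merger to its left $j$-long run. Round $j$ then multiplies the total log-length of the runs by at most $1+1/J$. The final total is at most $e/100$, which proves (i).

After round $j$, any two $j$-long runs are separated by jumps of total log-length at least $2^{j-1}a/J$. Later rounds preserve this property. Indeed, they only merge stretches that begin and end with $j$-long runs, so each gap between successive $j$-long runs either disappears or is unchanged.

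In the final partition, let $d_b$ be the largest $j\le J$ for which run $b$ is $j$-long, or $0$ if there is none. Run $b$ has log-length less than $2^{d_b}a$. For $d_b=J$ this follows from $2^Ja\ge0.04$. Hence

$$y_b-x_b\le1.04\cdot2^{d_b}a\,x_b .$$

To prove (iii), fix $j\le d_h$ and an index $l\in(h,b]$ with $d_l=j$. Let $l'$ be the largest index in $[h,l)$ with $d_{l'}\ge j$. The jumps between runs $l'$ and $l$ have total log-length at least $2^{j-1}a/J$. This also holds for $j=0$, since each jump has log-length at least $a$.

Take the rightmost part of these jumps of log-length exactly $2^{j-1}a/J$. This number is at most $0.02$, so by (i) that part lies in $[e^{-0.05}x_l,x_l]$. Its Lebesgue measure is therefore at least

$$e^{-0.05}x_l\,\frac{2^{j-1}a}J\ge\frac{y_l-x_l}{3J}.$$

For fixed $j$, the parts belonging to different $l$ do not overlap. Summing over $l$ and then over $j$ proves (iii). ∎

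**The ideal trajectory.** Let $\mathcal Z=\{0,1,\dots,M,*\}$. Put $x_0=0$, $x_{M+1}=\infty$, and $K_b=[x_b,x_{b+1})$ for $0\le b\le M$. Define

$$\bar q_t(b)=\frac{|K_b\cap[0,w_t]|}{w_t},\qquad\bar q_t(*)=0,$$

where $|\cdot|$ is Lebesgue measure. Then $\bar q_0=e_0$, and

$$\bar q_{t+1}=(1-\bar\alpha_t)\bar q_t+\bar\alpha_te_b\qquad\text{for }t\in I_b,\ t<n. \tag{10}$$

**The linear pieces.** Let $\Phi$ be the continuous function on $[0,w_n]$ with $\Phi(0)=0$, slope $d_b$ on run $b$, and slope $W$ elsewhere. By Lemma 4.5(i),

$$0.97\,Ww\le\Phi(w)\le Ww .$$

For $1\le h\le M$, let $G_h$ be the continuous function on $[0,\infty)$ that is affine on each $K_b$ and is determined as follows. For $0\le b\le h$,

$$G_h(x_b)=\max\{(J+1)x_b,\ \Phi(x_h)-2W(x_h-x_b)\}.$$

Its slope is $d_h$ on $K_h$, and $d_h+1$ on $K_b$ for $b>h$. Then $G_h(0)=0$ and $G_h=\Phi$ on run $h$. For $b<h$, the slope of $G_h$ on $K_b$ lies in $[J+1,2W]$.

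Let $g_h(b)$ be the slope of $G_h$ on $K_b$, and put $g_h(*)=J+1$. For $1\le h\le M$ we then have

$$\langle g_h,\bar q_t\rangle=\frac{G_h(w_t)}{w_t},\qquad g_h(z)\ge g_h(h)+1\quad\text{for }z\ne h. \tag{11}$$

Finally, let $g_0(b)=W/2$ for $0\le b\le M$, and $g_0(*)=J+1$. All entries of $g_0,\dots,g_M$ lie in $[0,2W]$.

**Lemma 4.6 (One piece dominates at each iterate).** *If $t\in I_b$ and $h\in\{0,\dots,M\}\setminus\{b\}$, then $\langle g_b-g_h,\bar q_t\rangle\ge aW/5$.*

*Proof.* Put $w=w_t\in[x_b,y_b]$. Then $\langle g_b,\bar q_t\rangle=\Phi(w)/w\ge0.97W$, which settles the case $h=0$.

Let $h>b$. The slope of $G_h$ is at most $2W$, so

$$G_h(w)\le\max\{(J+1)x_b+2W(w-x_b),\ \Phi(x_h)-2W(x_h-w)\}.$$

The first term is at most $(J+1+0.08W)w\le\Phi(w)-Ww/2$. Since $\Phi$ is $W$-Lipschitz, the second is at most

$$\Phi(w)-W(x_h-w)\le\Phi(w)-W\Delta_b\le\Phi(w)-aWw/2 .$$

Let $1\le h<b$. The function $\Phi-G_h$ vanishes at $y_h$. To the right of $y_h$, its slope is at least $W-J-1$ on jumps, at least $0$ on runs with $d_l>d_h$, and at least $-(J+1)$ on the other runs. By Lemma 4.5,

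$$\Phi(w)-G_h(w)\ge\big(W-(J+1)-3J(J+1)^2\big)\sum_{h\le l<b}\Delta_l\ge\frac W2\Delta_{b-1}\ge\frac{aWw}5 .$$

Dividing by $w$ and using (11) finishes the proof. ∎

*Proof of Theorem 2.5.* Set

$$\beta=\frac{aW}{10\log(8W(n+1))},\qquad A=\frac{L\beta}{2W^2},\qquad f(q)=A\beta\log\sum_{h=0}^Me^{\langle g_h,q\rangle/\beta}.$$

Let $r(0)=1-\rho$, and give each other label the mass $\rho/(M+1)\ge\rho/(n+2)$.

For small $c_0$ we have $n\le L$, so $W\le C\log^3L$ and

$$AW=\frac L{2000\,n\log(8W(n+1))}\ge\frac L{Cn\log L}. \tag{12}$$

The hypothesis $n\le c_0L/\log^5L$ now gives $A\ge(\log L)/(C^2c_0)$. Taking $c_0$ small enough,

$$e^{-A/2}\le\frac{\rho^2}{n+2}. \tag{13}$$

The function $f$ is smooth and convex, and it is nonnegative on the simplex. Its gradient is $A$ times the average of the $g_h$ with weights proportional to $e^{\langle g_h,q\rangle/\beta}$. So $\operatorname{osc}\nabla f\le2AW\le L$. Each entry of its Hessian is $A/\beta$ times the covariance of two variables with values in $[0,2W]$. It is therefore at most $AW^2/\beta=L/2$ in absolute value. Thus Lemma 4.1 applies. Put $q_t=q_{P_t}$, where $(P_t)$ follows (1).

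Suppose that $t\in I_b$ and $\|q_t-\bar q_t\|_1\le4\rho=a/20$. By Lemma 4.6, $\langle g_b-g_h,q_t\rangle\ge aW/10$ for all $h\ne b$. By the choice of $\beta$, these $h$ have total weight at most $1/(8W)$. Hence $\|\nabla f(q_t)-Ag_b\|_\infty\le A/4$. By (11), $\partial_zf(q_t)\ge\partial_bf(q_t)+A/2$ for $z\ne b$. With (13), this gives

$$1-\tau(q_t)(b)\le\frac{e^{-A/2}}{r(b)}\le\rho . \tag{14}$$

Comparing (1) with (10), we obtain for $t<n$

$$\|q_{t+1}-\bar q_{t+1}\|_1\le(1-\alpha_t)\|q_t-\bar q_t\|_1+2\rho\,\alpha_t+\frac{2\rho}n .$$

Since $\|q_0-\bar q_0\|_1=2\rho$, induction gives $\|q_t-\bar q_t\|_1\le2\rho(1+t/n)\le4\rho$. So (14) holds at every step.

It follows that every $P$ in the convex hull of the statement has $q_P(*)\le\rho$. Therefore

$$V(P)\ge f(q_P)\ge A\langle g_0,q_P\rangle\ge\tfrac12(1-\rho)AW .$$

On the other hand, (13) and $J\ge2$ give

$$V_\star\le f(e_*)+\log\frac{n+2}\rho\le A(J+1)+A\beta\log(n+2)+\frac A2\le\frac{AW}{50}.$$

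Hence $V(P)-V_\star\ge AW/4$, and (12) completes the proof. ∎

## References

[1] A. Kazeykina, Z. Ren, X. Wang, Y. Zhang. Entropic optimal transport problem with convex functional cost. arXiv:2503.11843, 2025.

[2] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.* 25, 2015.

[3] F. Chen, Z. Ren, S. Wang. Entropic fictitious play for mean field optimization problem. *J. Mach. Learn. Res.* 24, 2023.

[4] A. Nitanda, K. Oko, D. Wu, N. Takenouchi, T. Suzuki. Primal and dual analysis of entropic fictitious play for finite-sum problems. *ICML*, 2023.

[5] P. Lavigne. Regularized mean-field optimization problems: a conditional gradient approach in the flat geometry. arXiv:2612.24108, 2026.

[6] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.* 140, 2013.

[7] R. Zhao, Q. Zhu. A generalized Frank–Wolfe method with "dual averaging" for strongly convex composite optimization. arXiv:2106.15786, 2021.

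[8] L. Chen, Z. Xu. Acceleration of generalized conditional gradient methods. arXiv:2610.25473, 2026.

[9] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[11] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[12] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[13] B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

[14] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[15] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194, 2022.

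[16] J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

[17] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM* 72, 2025.

[18] K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873, 2026.

[19] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[20] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
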